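\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem*{theorem*}{Theorem}
\newcommand{\pref}{\succsim}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Weakly Strategyproof Extensions of the Probabilistic Serial Rule in the Random Assignment Setting with Indifferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When $n$ objects are randomly assigned to $n$ agents with strict preferences, the probabilistic serial (PS) rule is efficient, envy-free, and weakly strategyproof with respect to stochastic dominance. Aziz, Luo, and Rizkallah (2017) showed that for $n\geq 3$, no extension of PS to preferences with indifferences is both ex post efficient and weakly strategyproof. We ask what can be recovered by giving up efficiency altogether. We prove that for $n\geq 10$, no extension of PS is envy-free and weakly strategyproof, even if only one agent may report ties. In particular, no tie-breaking procedure, even a randomized one that depends on the whole profile, preserves weak strategyproofness. In contrast, an anonymous, neutral, and weakly strategyproof extension exists on the full preference domain for $n\geq 400$, and on the profiles in which at most one agent has ties for all $n\geq 3$. For $n\geq 400$, this determines exactly which combinations of the three properties of PS can be kept by an extension.
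\end{abstract}

\maketitle

\section{Introduction}

In the random assignment problem, $n$ agents rank $n$ objects, and a lottery gives one object to each agent. Lotteries are commonly compared by stochastic dominance (SD). For strict preferences, the \emph{probabilistic serial (PS)} rule of Bogomolnaia and Moulin~\cite{BM} is SD-efficient, SD-envy-free, and weakly SD-strategyproof. The last property means that no misreport gives an agent a lottery that strictly dominates her truthful one.

Agents often regard some objects as equally good, so one would like an \emph{extension of PS}: a rule that accepts ties and agrees with PS when there are none. Katta and Sethuraman~\cite{KS} found an extension that keeps efficiency and envy-freeness, but it can be manipulated. Aziz, Luo, and Rizkallah~\cite{ALR} then proved that for $n\geq 3$, every ex post efficient extension of PS violates weak SD-strategyproofness.

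Is efficiency to blame? The proof in \cite{ALR} suggests so. Efficiency forces an agent who is indifferent between two objects to leave the more contested one to others, and she gains by pretending to prefer it. A designer who does not insist on efficiency could simply break the tie in her favour. Since PS is envy-free however ties are broken, this repair would not even sacrifice fairness. Our first result shows that every repair of this kind fails.

\begin{theorem*}
For $n\geq 10$, no extension of PS is SD-envy-free and weakly SD-strategyproof, even if only one fixed agent may report ties.
\end{theorem*}

The difficulty is that the favourable way to break one agent's ties depends on the other reports, and another agent can exploit this dependence. One may then suspect that PS has no weakly SD-strategyproof extension at all. Our second result shows that it has one when there are enough agents.

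\begin{theorem*}
For $n\geq 400$, PS has an anonymous, neutral, and weakly SD-strategyproof extension to the full preference domain. On the domain in which at most one agent has ties, such an extension exists for all $n\geq 3$.
\end{theorem*}

For $n\geq 400$, the picture is therefore complete. An extension of PS can be efficient and envy-free, or it can be weakly SD-strategyproof, but in the latter case it is neither ex post efficient nor envy-free. The second theorem also shows that for every $n\geq 3$, efficiency is indispensable on the domain that the proof in \cite{ALR} uses.

\paragraph{Related Work}
Katta and Sethuraman~\cite{KS} showed that SD-efficiency, SD-envy-freeness, and weak SD-strategyproofness are incompatible when ties are allowed. Sethuraman and Ye~\cite{SY} weakened SD-efficiency to ex post efficiency, and Saban and Sethuraman~\cite{SS} proved a counterpart for lexicographic preferences. In voting, Brandl, Brandt, and Suksompong~\cite{BBS} proved an impossibility for extensions of random dictatorship. All of these results, like that of \cite{ALR}, require efficiency at profiles with ties. Ours does not.

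Shende and Purohit~\cite{SP} and Basteck and Ehlers~\cite{BE} showed that SD-envy-freeness and unanimity conflict with the strong form of SD-strategyproofness. Their results concern strict preferences, where PS shows that the conflict disappears for the weak form.

Our construction borrows two ideas. The rank-based exchanges between pairs of agents come from \cite{SP}, although we switch them on and off according to the reports of third parties. Our comparisons of eating processes build on the proof in \cite{BM} that PS is weakly SD-strategyproof.

\section{Preliminaries}

Let $N=\{1,\ldots,n\}$ be the agents and let $O$ be a set of $n\geq 3$ objects. Agent $i$ has a complete and transitive preference $\pref_i$ over $O$. She is \emph{strict} if $\pref_i$ is a linear order and \emph{tied} otherwise. An \emph{upper set} of $\pref_i$ is a set of the form $\{o' : o'\pref_i o\}$. For $x\in\mathbb{R}^O$ and $S\subseteq O$ we write $x(S)=\sum_{o\in S}x(o)$, and $\one$ is the all-ones vector.

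A \emph{random assignment} $p$ is a doubly stochastic matrix whose row $p_i$ is the allocation of agent $i$. In particular, no object may be discarded. We write $x\pref_i^{SD}y$ if $x(U)\geq y(U)$ for every upper set $U$ of $\pref_i$, and $x\succ_i^{SD}y$ if moreover one inequality is strict. An assignment $p$ is \emph{SD-envy-free} if $p_i\pref_i^{SD}p_k$ for all $i,k$. It is \emph{SD-efficient} if it is Pareto optimal with respect to the SD relations. This implies that it is \emph{ex post efficient}, that is, a lottery over Pareto optimal discrete assignments.

A \emph{rule} $f$ maps each profile in its domain to a random assignment, and it has one of the properties above if all its outcomes do. It is \emph{anonymous} (\emph{neutral}) if it commutes with renaming the agents (objects). It is \emph{weakly SD-strategyproof} if $f_i(\pref_i',\pref_{-i})\succ_i^{SD}f_i(\pref)$ never holds for two profiles in its domain.

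Under PS, each agent eats her best available object at speed one during the time interval $[0,1]$, and the amounts eaten form her allocation. On strict profiles, PS is SD-envy-free and weakly SD-strategyproof~\cite{BM}. An \emph{extension of PS} is a rule that equals PS on all strict profiles. It is a \emph{tie-breaking extension} if each outcome is a convex combination of PS outcomes at strict refinements of the reported profile. The weights may depend on the entire profile.

\begin{example}[Breaking a tie]
The following profile is taken from \cite{ALR}:
\[
\pref_1:\ a,b,c\qquad \pref_2:\ a,c,b\qquad \pref_3:\ \{a,b\},c.
\]
If the tie is broken in favour of $b$, then PS gives agent 3 the allocation $(0,3/4,1/4)$. If it is broken in favour of $a$, she gets $(1/3,1/2,1/6)$, which she strictly prefers. Both assignments are SD-envy-free. The second is inefficient, because agent 3 could give agent 1 some of $a$ in return for $b$.
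\end{example}

\section{Results}

\subsection{Envy-free extensions}

We begin with the impossibility. It uses ten objects: $A=\{a_1,a_2\}$, $C=\{c_1,c_2\}$, $H=\{h_1,h_2\}$, and $e,g,\ell,z$. Let $\pref$ be the profile
\begin{align*}
\pref_1:&\quad \{e,g,\ell\}\\
\pref_2:&\quad g,e,\ell\\
\pref_3,\pref_4:&\quad e,h_1,h_2,g,\ell\\
\pref_5:&\quad h_1,h_2,e,g,z,\ell\\
\pref_6,\pref_7:&\quad a_1,a_2,g,e,c_1,c_2,z,\ell\\
\pref_8:&\quad a_1,a_2,c_1,c_2,z,g,e,\ell\\
\pref_9:&\quad a_1,a_2,z,g,e,\ell\\
\pref_{10}:&\quad c_1,a_1,a_2,c_2,z,g,e,\ell.
\end{align*}
Each agent ranks her unlisted objects below her listed ones. Agent 1 is indifferent among her unlisted objects, and all other agents are strict. If $n>10$, each additional agent ranks a different additional object first. The profile $\pref'$ differs from $\pref$ only in the preference of agent 7:
\[
\pref_7':\quad a_1,a_2,c_1,c_2,e,g,h_1,h_2,z,\ell.
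\]

\begin{lemma}\label{lem:guarantee}
At both $\pref$ and $\pref'$, every weakly SD-strategyproof extension of PS gives agent 1 an object of $\{e,g,\ell\}$ with probability one.
\end{lemma}

\begin{proof}
Agent 1 has only two indifference classes, so it suffices to find a strict report that achieves this. At $\pref$, let her report an order starting with $g,e,\ell$. At $\pref'$, let her report an order starting with $e,g,\ell$. The table shows what each agent then eats under PS. Finishing times are in parentheses, and the last entry is eaten until time one.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|l|l}
\text{agent}&\text{deviation at }\pref&\text{deviation at }\pref'\\\hline
1&g\,(\frac12),\ \ell&e\,(\frac13),\ g\,(\frac{11}{18}),\ \ell\\
2&g\,(\frac12),\ \ell&g\,(\frac{11}{18}),\ \ell\\
3,4&e\,(\frac12),\ H&e\,(\frac13),\ H\,(\frac89),\ \ell\\
5&H&H\,(\frac89),\ z\\
6&A\,(\frac12),\ C\,(\frac78),\ z&A\,(\frac12),\ g\,(\frac{11}{18}),\ C\,(\frac{65}{72}),\ z\\
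7,8&A\,(\frac12),\ C\,(\frac78),\ z&A\,(\frac12),\ C\,(\frac{65}{72}),\ z\\
9&A\,(\frac12),\ z&A\,(\frac12),\ z\\
10&C\,(\frac78),\ z&C\,(\frac{65}{72}),\ z
\end{array}
\]
Each additional agent eats her own object throughout. In both cases agent 1 eats only from $\{e,g,\ell\}$.
\end{proof}

\begin{theorem}\label{thm:envy}
For $n\geq 10$, no extension of PS is SD-envy-free and weakly SD-strategyproof, even if only one fixed agent may report ties.
\end{theorem}

\begin{proof}
Suppose that $f$ is such an extension, and let $p$ be either $f(\pref)$ or $f(\pref')$. The listed objects of each of the first ten agents form an upper set that contains $\{e,g,\ell\}$. By Lemma~\ref{lem:guarantee}, and because nobody envies agent 1, each of these agents receives only objects that she lists. Together they therefore receive all of the ten objects.

Let $D=\{e,g\}\cup H$ and $Y_k=p_k(D)$. Agents $6,\ldots,9$ all have $\{a_1\}$ and $A$ as upper sets. Hence they get equal shares of $a_1$, and a common share $\alpha\leq 1/2$ of $A$. Agents 1, 2, and 6 get none of $H$, so envy-freeness for agent 6 on $A\cup\{e,g\}$ gives $Y_1,Y_2\leq\alpha+Y_6$. Envy-freeness for agent 5 on $D$ gives $Y_3,Y_4\leq Y_5$. Writing $R=Y_7+\cdots+Y_{10}$, we obtain
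\begin{equation}\label{eq:D}
4=Y_1+\cdots+Y_{10}\leq 2\alpha+3(Y_5+Y_6)+R.
\end{equation}
The five objects in $A\cup C\cup\{z\}$ are listed only by the six agents $5,\ldots,10$. If $L$ is the total share of $\ell$ held by these agents, then
\begin{equation}\label{eq:six}
Y_5+Y_6+R+L=1.
\end{equation}
Substituting \eqref{eq:six} into \eqref{eq:D} gives $4\leq 2\alpha+3-2R-3L$. Thus
\[
\alpha=1/2,\qquad R=L=0,\qquad Y_5+Y_6=1.
\]
At both profiles, agent 7 therefore gets $1/4$ of $a_1$, $1/4$ of $a_2$, and otherwise only $c_1,c_2,z$. Put $V_1=A\cup\{c_1\}$ and $V_2=A\cup C$. Agent 9 holds exactly $1/2$ of each of these sets, so agents $6,7,8,10$ together hold $5/2$ of $V_1$ and $7/2$ of $V_2$. We now separate the two profiles.

\begin{enumerate}
\item Let $p=f(\pref)$. Agent 7 does not envy agent 6 on $A\cup\{e,g\}$, so $Y_6=0$. For $V\in\{V_1,V_2\}$, the set $V$ is an upper set of agents 8 and 10, and $V\cup\{e,g\}$ is an upper set of agent 6. Each of these three agents thus holds at least as much of $V$ as agent 7. Hence
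\[
p_7(V_1)\leq 5/8,\qquad p_7(V_2)\leq 7/8.
\]
\item Let $p=f(\pref')$. Both $V_1$ and $V_2\cup D$ are upper sets of $\pref_7'$, so nobody holds more of either set than agent 7. Agents $5,6,7,8,10$ together hold $7/2+1$ of $V_2\cup D$. Since $Y_7=0$, we get
\[
p_7(V_1)\geq 5/8,\qquad p_7(V_2)\geq 9/10.
\]
\end{enumerate}
It follows that $f_7(\pref')\succ_7^{SD}f_7(\pref)$, a contradiction.
\end{proof}

\begin{corollary}
For $n\geq 10$, no tie-breaking extension of PS is weakly SD-strategyproof.
\end{corollary}

\begin{proof}
An upper set of a preference is also an upper set of each of its strict refinements. Hence the PS outcome at a refinement is SD-envy-free for the original profile, and so is any convex combination of such outcomes.
\end{proof}

\subsection{An extension for one tied agent}

We now drop envy-freeness. Our rules use only the \emph{message} of each agent. This is her order $P$ if she is strict, and her set $T$ of most preferred objects if she is tied. The set may be a singleton. Fix the other messages, and let $y_\mu$ be the allocation of an agent who sends $\mu$. The following two conditions imply that she cannot manipulate.
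\begin{itemize}
\item[(A)] For every order $P$ and message $\mu$, either $y_P$ weakly dominates $y_\mu$ with respect to $P$, or $y_P(U)>y_\mu(U)$ for some upper set $U$ of $P$.
\item[(B)] For every set $T$ and message $\mu$, either $y_T=y_\mu$, or $y_T(T)=1$, or $y_T(T)>y_\mu(T)$.
\end{itemize}

For a profile with at most one tied agent, we define an eating process called its \emph{run}. Strict agents eat as in PS. An agent who sends $T$ eats \emph{every} available object of $T$ at speed one, until she has one unit in total or $T$ is exhausted. If she obtains only $\sigma<1$ in this way, then $T$ is exhausted by time $\sigma$. She pauses until time $\sigma$ and then eats at total speed one, divided equally among all available objects.

Less than $n$ units are eaten before time one, so some object is always available. At time one every agent has eaten one unit. Let $t_o$ be the time at which $o$ is exhausted and let $x_i$ be what agent $i$ eats. No agent eats an object at a speed above one, so $x_i(o)\leq t_o$ and $t_o\geq 1/n$. When we compare two runs, primes refer to the second.

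\begin{lemma}\label{lem:compare}
Consider two runs, a time $\tau$, and $W\subseteq O$. Suppose that $\min(t_o,\tau)\leq\min(t_o',\tau)$ for $o\in W$, and that the reverse weak inequality holds for $o\notin W$. Then by time $\tau$, an agent who sends the same message in both runs eats at least as much of $W$ in the second run as in the first.
\end{lemma}

\begin{proof}
For $u\in[0,1]^O$, let $d_u$ be what the agent would eat if each $o$ were available exactly during $[0,u_o)$. For an order, $d_u(o)$ is the positive part of $u_o-\max_{o'\succ o}u_{o'}$, where an empty maximum is zero, and $d_u(O)=\max_o u_o$.

For a set $T$, let $\sigma=u(T)$. Let $\theta$ be the least number with $\sum_{o\in T}\min(u_o,\theta)=1$, or $\infty$ if there is none. Then $d_u(o)=\min(u_o,\theta)$ for $o\in T$, and
\[
d_u(o)=\int_{\sigma}^{\max(\sigma,u_o)}\frac{ds}{|\{o':u_{o'}>s\}|}\qquad\text{for }o\notin T.
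\]
Here $d_u(O)=\min(1,\max(\sigma,\max_o u_o))$.

In both cases we have the familiar properties of substitutability and aggregate monotonicity: $d_u(o)$ is nonincreasing in $u_{o'}$ for $o'\neq o$, and $d_u(O)$ is nondecreasing in $u$. Put $u_o=\min(t_o,\tau)$ and $u_o'=\min(t_o',\tau)$, so that $d_u$ and $d_{u'}$ are the amounts eaten by time $\tau$. The vector $v=\min(u,u')$ equals $u$ on $W$ and $u'$ elsewhere. Therefore
\[
d_u(W)\leq d_v(W)=d_v(O)-d_v(O\setminus W)\leq d_{u'}(O)-d_{u'}(O\setminus W)=d_{u'}(W).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:own}
Suppose that two runs differ only in the message of agent $j$, that all other agents are strict, and that the runs coincide until time $s$. Let $T$ be a nonempty set of objects available at $s$. Suppose that in the first run, from time $s$ on, agent $j$ eats each object of $T$ at speed one until it is exhausted, and eats nothing else until all of $T$ is exhausted. Then $x_j'(T)\leq x_j(T)$. Equality requires that in the second run, too, she eats each object of $T$ at speed one from time $s$ until it is exhausted.
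\end{lemma}

\begin{proof}
Let $\tau=\max_{o\in T}t_o$ and $W=\{o:t_o\leq\tau,\ t_o<t_o'\}$. We first show that $x_j'(W)<x_j(W)$ if $W\neq\emptyset$.

Choose $b\in W$ with $t_b$ largest. Apply Lemma~\ref{lem:compare} at time $t_b$. By that time, each agent other than $j$ has eaten at least as much of $W$ in the second run as she eats in the entire first run. Since $t_b<1$, agent $j$ does not eat all of $b$ in the first run, so some strict agent $k\neq j$ eats $b$ until $t_b$. At time $t_b$ of the second run, $b$ is still available, and each object that $k$ prefers to $b$ is either exhausted or in $W$. Hence $k$ goes on eating from $W$ after $t_b$. This proves the claim.

Now count only what is eaten after time $s$. In the first run, all that $j$ eats from $W$ lies in $T$. If $W\neq\emptyset$, she therefore eats strictly less of $T\cap W$ in the second run. Of each $o\in T\setminus W$ she eats $t_o-s$ in the first run, and at most $t_o'-s\leq t_o-s$ in the second. Adding up gives the inequality. Equality requires $W=\emptyset$ and equality in each of the last bounds.
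\end{proof}

In a run with a tied agent, let $w_k(o)$ be the integral of $1-s$ over the times $s$ at which the strict agent $k$ eats $o$. Thus $w_k(O)=1/2$. For a strict agent $i$ put
\[
v_i=w_i-\frac1{n-1}\sum_{k\text{ strict}}w_k.
\]
Then $v_i(O)=0$ and $\sum_{i\text{ strict}} v_i=0$.

\begin{lemma}\label{lem:other}
Let $j$ be tied, and suppose that a strict agent $i$ changes the run by replacing her order $P$ with another order. Then $P$ has an upper set $U$ with $x_j(U)\leq x_j'(U)$ and $v_i(U)>v_i'(U)$.
\end{lemma}

\begin{proof}
Let $s$ be the time at which the runs first diverge. At that time agent $i$ eats some object $b$ in the first run and a different object in the second. Let $U$ be the upper set of $P$ that ends with $b$. All of $U\setminus\{b\}$ is exhausted by time $s$, so only $b$ needs to be considered.

We first show that $t_b'\geq t_b$. Otherwise let $\tau=t_b'$ and $W=\{o:t_o'\leq\tau,\ t_o'<t_o\}$, which contains $b$. By Lemma~\ref{lem:compare} with the runs exchanged, each agent other than $i$ eats at least as much of $W$ by time $\tau$ in the first run as in the second. So does $i$, who eats $b$ throughout $[s,\tau)$ in the first run. Hence $W$ is exhausted by time $\tau$ in the first run, contradicting $t_b>\tau$.

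Next we show that $t_o'\leq t_o$ whenever $t_o<t_b$. Otherwise let $W$ be the set of counterexamples and $\tau=\max_{o\in W}t_o$. By Lemma~\ref{lem:compare}, each agent other than $i$ eats at least as much of $W$ by time $\tau$ in the second run as in the first. So does $i$, who eats none of $W$ after $s$ in the first run. Hence $W$ is exhausted by time $\tau$ in the second run, which is false for an object of $W$ with $t_o=\tau$.

We can now apply Lemma~\ref{lem:compare} with $W=\{b\}$ and $\tau=t_b$. Every agent other than $i$, including $j$, eats at least as much of $b$ in the second run. Hence $i$ eats at most as much, and she starts later if at all. This gives $w_i'(b)<w_i(b)$. Finally, if another strict agent $k$ eats $b$ at some time in the first run, then the two preceding paragraphs show that she eats $b$ at that time in the second run. Thus $w_k'(b)\geq w_k(b)$. Since $n\geq 3$, we obtain $v_i(b)>v_i'(b)$.
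\end{proof}

The rule uses two small positive constants. We first choose $\gamma$, depending only on $n$, and then $\varepsilon$, depending only on $n$ and $\gamma$. There are finitely many profiles, so the strict inequalities used below survive sufficiently small perturbations.

Suppose that $j$ is the only tied agent and sends $T$. Let $E=\{o\in T:x_j(o)=t_o\}$. If $E\neq T$, then $j$ became full while eating $T$, so $x_j(T)=1$. We adjust $x_j$ to an allocation $\hat x$ as follows.
\begin{itemize}
\item If $|T|\geq 2$, remove $\varepsilon|T|$ from each object of $E$. Spread the removed amount equally over $T\setminus E$, or over $O\setminus T$ if $E=T$. The case $E=O$ cannot occur, because $\sum_o t_o>1$.
\item If $T=\{a\}$ and at least two objects are available at time $t_a$, multiply $x_j$ by $1-\varepsilon$ and add $\varepsilon$ to $a$. If fewer than two are available, let $\hat x=x_j$.
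\end{itemize}
The rule $f^0$ gives $\hat x$ to agent $j$ and
\[
\frac{\one-\hat x}{n-1}+\gamma v_i
\]
to every other agent $i$. On strict profiles, $f^0$ is PS.

\begin{lemma}\label{lem:one}
On the profiles with at most one tied agent, $f^0$ is an anonymous and neutral rule that satisfies (A) and (B).
\end{lemma}

\begin{proof}
The definition is symmetric in agents and in objects, and all rows and columns sum to one. If $x_j(o)<1$, the column of $o$ is nonnegative for small $\gamma$ and $\varepsilon$. If $x_j(o)=1$, then $T=\{o\}$, $\hat x=x_j$, and $v_i(o)=0$ for every strict $i$. So $f^0$ is a rule.

If another agent is tied, agent $i$ can only send orders. A change of order that leaves the run unchanged also leaves her allocation unchanged. For any other change, Lemma~\ref{lem:other} gives an upper set on which she strictly loses, because $\varepsilon$ is small relative to $\gamma$.

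Now consider an agent $j$ when all the others are strict. For (B), fix a set $T$. If $E\neq T$, then $\hat x(T)=1$. If $E=T$, apply Lemma~\ref{lem:own} with $s=0$ to a message $\mu\neq T$. A strict inequality survives the adjustments. Equality can occur in two ways.
\begin{enumerate}
\item The message $\mu$ is a set $T'\supsetneq T$, and $T\subseteq E'$. The adjustment then removes $\varepsilon|T||T'|$ from $T$ under $\mu$, and at most $\varepsilon|T|^2$ under $T$.
\item $T=\{a\}$, and $\mu$ is an order that starts with $a$. If at least two objects remain at $t_a$, then $x_j(a)<1$, and the adjustment strictly increases the share of $a$ under $T$. Otherwise the two messages give the same allocation.
\end{enumerate}
This proves (B).

For (A), fix an order $P$ with best object $a$. Deviations to orders are covered by the weak SD-strategyproofness of PS. For a deviation to a set $T'$, apply Lemma~\ref{lem:own} with $s=0$ and $T=\{a\}$. If the inequality is strict, take $U=\{a\}$. Otherwise $a\in E'$. If $|T'|\geq 2$, the adjustment lowers the share of $a$, so $U=\{a\}$ again works.

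If $T'=\{a\}$, the runs coincide until $t_a$. If fewer than two objects remain, the allocations are equal. Otherwise let $b$ be the best remaining object under $P$. In the second run $j$ starts eating $b$ at a speed below one, so Lemma~\ref{lem:own} with $s=t_a$ gives $x_j'(b)<x_j(b)$. For small $\varepsilon$, the upper set ending with $b$ then satisfies (A).
\end{proof}

\subsection{An extension to the full domain}

From now on let $n\geq 400$. It remains to deal with an agent who reports a tie when somebody else has already done so. For this we add exchanges between pairs of agents. The terms of an exchange depend on the set $S$ sent by a tied agent outside the pair. Let
\[
B=\begin{cases}O&\text{if }|S|\geq n/2+1,\\ O\setminus S&\text{otherwise,}\end{cases}
\qquad\qquad \beta=|B|\geq 200.
\]

\begin{lemma}\label{lem:safe}
In every run in which agent $j$ sends $S$, we have $x_j(o)\leq 1/2$ for all $o\in B$.
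\end{lemma}

\begin{proof}
Agent $j$ eats at least $1/n$ of each object of $S$. If $|S|\geq n/2+1$, this gives $x_j(o)\leq 1-(|S|-1)/n\leq 1/2$ for all $o$. Otherwise she eats from $B$ only in her final phase. At a time $s$ in that phase, every agent has eaten exactly $s$, so at least $n(1-s)$ objects are available. Splitting at $s=3/4$ gives $x_j(o)\leq\frac34\cdot\frac4n+\frac14<\frac12$.
\end{proof}

Given $S$, we attach two vectors $r_\mu$ and $\xi_\mu$ to each message $\mu$. For an order $P$, let $r_P$ vanish outside $B$, and put
\[
r_P(o)=\frac{2}{5\beta}\,\bigl|\{o'\in B: P\text{ ranks }o\text{ above }o'\}\bigr|\qquad(o\in B).
\]
For a set $T$, let $r_T$ be the average of $r_P$ over all orders $P$ that have $T$ as an upper set. All $r_\mu$ have the same sum, and their entries lie in $[0,2/5)$.

Put $\xi_\mu=\one/n$ if $\mu$ is an order or the set $O$. For a set $T\neq O$, write $\bar T=O\setminus T$ and
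\[
\alpha_T=\begin{cases}
1+|\bar T|/(10n)&\text{if }|\bar T|\geq 2,\\
3/5&\text{if }\bar T\text{ is a single object in }B,\\
1&\text{if }\bar T\text{ is a single object outside }B.
\end{cases}
\]
The vector $\xi_T$ spreads $\alpha_T$ equally over $\bar T$, and the possibly negative amount $1-\alpha_T$ equally over $T$. Every $\xi_\mu$ sums to one. Its entries are at most $3/5$ on $B$ and at most one elsewhere, and $\xi_\mu(U)\geq-1/10$ for every $U\subseteq O$.

\begin{lemma}\label{lem:scores}
Let $P$ be an order, $T$ a set, and $\mu$ a message.
\begin{enumerate}
\item[(i)] $r_P(U)\geq r_\mu(U)$ for every upper set $U$ of $P$, and $r_T(\bar T)\leq r_\mu(\bar T)$.
\item[(ii)] $r_P(U)-r_T(U)>12/5$ for some upper set $U$ of $P$.
\item[(iii)] If $T\neq O$ and $\mu\neq T$, then $\xi_T(\bar T)>\xi_\mu(\bar T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) An order that has $U$ as an upper set assigns the $|U\cap B|$ largest scores to $U$. Both inequalities follow by averaging, since all $r_\mu$ have the same sum.

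(ii) On $B$, the entries of $r_T$ arise by cutting the decreasing list of scores into two blocks and averaging within each block. One block has length $q\geq\beta/2$. Let $h=\lfloor q/2\rfloor$, and let $k$ be the position of the $h$th entry of that block in the list. Choose $U$ with $|U\cap B|=k$. Then $r_P(U)$ is the sum of the $k$ largest scores, while $r_T(U)$ is at most the sum of the $k$ largest entries of $r_T$. Therefore
\[
r_P(U)-r_T(U)\geq\frac2{5\beta}\cdot\frac{h(q-h)}2\geq\frac{\beta^2-4}{80\beta}>\frac{12}5.
\]

(iii) If $\bar T=\{b\}$, then $\xi_\mu(b)\leq\frac12+\frac1{10n}<\frac35\leq\alpha_T$. Suppose that $|\bar T|\geq 2$. If $\xi_\mu$ is nonnegative, then $\xi_\mu(\bar T)\leq 1<\alpha_T$. Otherwise $\mu$ is a set whose complement $K\neq\bar T$ has at least two objects, and
\[
\xi_\mu(\bar T)\leq\frac{|K\cap\bar T|}{|K|}+\frac{|K\cap\bar T|}{10n}<1+\frac{|\bar T|}{10n}.\qedhere
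\]
\end{proof}

\begin{theorem}\label{thm:exists}
For $n\geq 400$, PS has an anonymous, neutral, and weakly SD-strategyproof extension to the full preference domain. On the domain in which at most one agent has ties, such an extension exists for all $n\geq 3$.
\end{theorem}

\begin{proof}
The second statement follows from Lemma~\ref{lem:one}. For the first, write $m^S_\mu=r_\mu-\xi_\mu$, where both vectors are defined from $S$. We define a rule $f$ in two steps.
\begin{enumerate}
\item Start with $f^0$ if at most one agent is tied, and with the uniform assignment otherwise.
\item Two agents $i$ and $k$, with messages $\mu_i$ and $\mu_k$, make an exchange if and only if \emph{exactly one of the other $n-2$ agents is tied}. If that agent sends $S$, add
\[
\frac{m^S_{\mu_i}-m^S_{\mu_k}}{(n-1)(n-2)}
\]
to the allocation of $i$ and subtract it from the allocation of $k$.
\end{enumerate}
Exchanges preserve row and column sums, and none takes place at a strict profile. The definition is anonymous and neutral. We fix an agent $i$ and verify nonnegativity, (A), and (B), according to the number of \emph{other} agents who are tied. She cannot change this number. Condition (B) is trivial for $T=O$, so when checking it we assume $T\neq O$.

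\medskip\noindent\emph{No other agent is tied.}
Agent $i$ makes no exchange, and Lemma~\ref{lem:one} applies.

\medskip\noindent\emph{One other agent $j$ is tied.}
Let $j$ send $S$. Agent $i$ exchanges with each of the remaining $n-2$ agents, who are strict. Let $\bar r$ be the average of their vectors $r_{\mu_k}$. Her allocations under an order $P$ and a set $T$ satisfy
\begin{align}
(n-1)y_P&=\one-\hat x+(n-1)\gamma v_i+r_P-\bar r,\label{eq:order}\\
(n-1)y_T&=\one-\xi_T+r_T-\bar r,\label{eq:set}
\end{align}
where $\hat x$ and $v_i$ come from the run in which she sends $P$.

On $B$, the vector \eqref{eq:order} is positive for small $\gamma$ and $\varepsilon$, by Lemma~\ref{lem:safe} and because $\bar r(o)<2/5$. Outside $B$, the allocation $y_P$ agrees with $f^0$. The vector \eqref{eq:set} is nonnegative by the bounds on the entries of $\xi_T$.

For (A), first let $\mu$ be an order. If it gives the same run as $P$, then $y_P$ weakly dominates $y_\mu$ by Lemma~\ref{lem:scores}(i). If it changes the run, then $y_P(U)>y_\mu(U)$ for the set $U$ of Lemma~\ref{lem:other}, again using Lemma~\ref{lem:scores}(i). If $\mu$ is a set $T$, take $U$ from Lemma~\ref{lem:scores}(ii). Since $\xi_T(U)-\hat x(U)\geq-11/10$, we have
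\[
(n-1)\bigl(y_P(U)-y_T(U)\bigr)>\tfrac{12}5-\tfrac{11}{10}+(n-1)\gamma v_i(U)>0.
\]

For (B), if $\bar T$ is a single object outside $B$, then \eqref{eq:set} gives $y_T(T)=1$. Otherwise $\xi_T(\bar T)=\alpha_T>x_j(\bar T)$ in every run in which $j$ sends $S$. Indeed, either $\alpha_T>1$, or $\alpha_T=3/5$ and Lemma~\ref{lem:safe} applies. Together with Lemma~\ref{lem:scores}(i), this gives $y_T(\bar T)<y_P(\bar T)$ for every order $P$ when $\gamma$ and $\varepsilon$ are small. For a set $T'\neq T$, parts (i) and (iii) of Lemma~\ref{lem:scores} give $y_T(\bar T)<y_{T'}(\bar T)$.

\medskip\noindent\emph{Two other agents are tied.}
Let them send $S$ and $S'$. Agent $i$ starts with $\one/n$ and exchanges with exactly these two agents. The entries of the vectors $m$ lie in $[-1,1/2]$, so each entry of her allocation is at least $\frac1n-\frac3{(n-1)(n-2)}>0$. Moreover, $(n-1)(n-2)y_\mu$ equals $m^S_\mu+m^{S'}_\mu$ plus a vector that does not depend on $\mu$.

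Condition (B) follows from parts (i) and (iii) of Lemma~\ref{lem:scores}. Condition (A) for two orders follows from part (i). For an order $P$ and a set $T$, take the upper set $U$ that part (ii) gives for $S$. For each of $S$ and $S'$ we have $\xi_T(U)-\xi_P(U)\geq-11/10$. Using part (i) for $S'$, we obtain
\[
(n-1)(n-2)\bigl(y_P(U)-y_T(U)\bigr)>\tfrac{12}5-2\cdot\tfrac{11}{10}>0.
\]

\medskip\noindent\emph{At least three other agents are tied.}
Agent $i$ makes no exchange and receives $\one/n$ whatever she reports.
\end{proof}

We have shown that for $n\geq 10$, the impossibility of \cite{ALR} remains true when efficiency is replaced by envy-freeness, and that for $n\geq 400$ it becomes false when efficiency is simply removed. The rule of Theorem~\ref{thm:exists} serves to establish existence and is not meant for use: it returns the uniform assignment once four agents report ties. We do not claim that either threshold is tight. We leave open whether Theorem~\ref{thm:envy} holds for $3\leq n\leq 9$, and whether PS has a weakly SD-strategyproof extension to the full domain for $3\leq n<400$.

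\end{document}
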